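# STABILITY THRESHOLDS AND A PARITY EFFECT IN THE SAMPLING OF BIVARIATE TRIGONOMETRIC POLYNOMIALS ON LINOGRAM GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böttcher and Potts showed that sampling on a linogram grid is well-conditioned with high probability when the polynomial and its perturbation are random. We ask when it is well-conditioned in the worst case. Let the polynomials have $N\times N$ frequencies, and let the knots lie on concentric squares at distance $1/R$ whose sides are divided into $L$ equal parts. With the standard weights, the condition number stays bounded if $R\ge N$ and $L\ge\min(R,(1+\varepsilon)N)$ for a fixed $\varepsilon>0$. No weights keep it bounded if $R<N$ or $N-L\to\infty$. At the critical value $L=N$ the parity of $R$ matters. For every even $R\ge 2N$ the standard weights give a condition number below $4$. For $R=2N+1$, which is the usual pseudo-polar Fourier transform, the smallest condition number attainable by weighting has the exact order $\log N$.

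**Key words.** condition number, linogram grid, pseudo-polar Fourier transform, nonuniform sampling, Toeplitz matrix, Hilbert's inequality

**AMS subject classifications.** 65F35, 65T50, 42B05, 47B35, 94A20

## 1. The general setting

Write $e(t)=e^{2\pi it}$ and, for $N\ge2$, let $\mathcal P_N$ be the space of the polynomials

$$p(x,y)=\sum_{k\in\{0,\dots,N-1\}^2}p_k\,e(k_1x+k_2y),\qquad \|p\|^2=\sum_k|p_k|^2 .$$

A shift of the frequencies does not change $|p|$, so we center them at the origin whenever this is convenient. For natural numbers $R$ and $L$, the linogram grid $\mathcal X\subset\mathbb T^2=\mathbb R^2/\mathbb Z^2$ consists of the knots

$$\big(x_j,\,(2t/L-1)x_j\big),\quad \big((2t/L-1)x_j,\,x_j\big),\qquad x_j=j/R,\quad -R/2\le j<R/2,\quad 0\le t\le L.$$

Let $U$ map the coefficients of $p$ to its values at the knots, and let $W$ be a diagonal matrix of nonnegative weights. The condition number of $\sqrt WU$ is the square root of the ratio of the extreme eigenvalues of $U^*WU$. It is the best constant in the estimate $\|\Delta p\|\le\kappa\|\Delta b\|$ between the relative errors in the system $\sqrt WUp=b$.

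The *standard weights* [8] are $2|x_j|/(RL)$, halved for $t=0$ and $t=L$, together with the total weight $1/R^2$ at the origin. We denote by $\kappa_0$ the condition number for these weights and by $\kappa_*$ the infimum over all weights. Thus $\kappa_*\le\kappa_0$.

Böttcher and Potts [5, Section 10] consider $N=2M+1$ and $R=L=4M$; their parameter $T$ is $2L$. They avoid the smallest eigenvalue by drawing $p$ and its perturbation at random. This raises the question of whether probability is needed for this grid at all, and of how far the grid can be thinned before the worst case becomes bad.

Linogram grids come from tomography [7]. The case $L=N$, $R=2N+1$ is the pseudo-polar Fourier transform of Averbuch, Coifman, Donoho, Israeli, and Shkolnisky [2], who prove that it is injective and invert it by a diagonally preconditioned iteration. Weights for such grids are studied numerically in [8], [10], [11]. The mesh norm estimates of Gröchenig [9] need a finer grid than that of [5]. Beurling's sharp covering condition (see [1]) asymptotically requires $1/R+1/L\le1/N$. We know of no earlier bound for the condition number that is uniform in $N$ beyond this range.

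We prove the following. Here and below, $c$ and $C$ are positive absolute constants that may change from line to line.

| Parameters | Conclusion | Theorem |
|---|---|---|
| $L\ge R\ge N$ | $\kappa_0\le60$ | 2.3 |
| $R\ge N$, $L\ge(1+\varepsilon)N$ | $\kappa_0\le C_\varepsilon$ | 2.3 |
| $R<N$ | $\kappa_*=\infty$ | 3.2 |
| $L<N$ | $\kappa_*\ge c\,e^{c(N-L)}$ | 3.2 |
| $L\ge N$, $R\ge2N$ even | $\kappa_0<4$ | 5.1 |
| $L=N$, $R=2N+1$, $N$ large | $c\log N\le\kappa_*\le\kappa_0\le C\log N$ | 6.2, 6.3 |

Theorem 6.2 also shows that the fifth line fails if $R\ge2N$ is weakened to $R\ge N$. We do not classify all sequences of grids with $L/N\to1$ and $R>L$, and the numerical constants are not optimal.

## 2. Comparison with the Cartesian grid

Suppose $R,L\ge N$. Let $f$ be a univariate polynomial with $N$ consecutive frequencies and let $x=|x_j|>0$. The trapezoidal sum for $\int_{-x}^x|f|^2$ with step $h\le1/N$ is a quadratic form in the coefficients of $f$. Its matrix is Toeplitz, with $k$th diagonal

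$$h\sin(2\pi kx)\cot(\pi kh)=\sin(2\pi kx)\Big(\frac1{\pi k}-h\psi(\pi kh)\Big),\tag{2.1}$$

where

$$\psi(u)=\frac1u-\cot u=\sum_{n\ge1}\frac{2u}{\pi^2n^2-u^2}=\frac12\tan\frac u2+\frac12\psi\Big(\frac u2\Big).\tag{2.2}$$

Removable singularities are always filled in by continuity. The function $\psi$ is odd and has nonnegative Taylor coefficients.

We denote the form and its matrix by $G_x$ if $h=2x/L$ and by $C_x$ if $h=1/R$, and we put $G_0=C_0=0$. For the standard weights,

$$Q(p):=\|\sqrt WUp\|^2=\frac{|p(0,0)|^2}{R^2}+\frac1R\sum_j\Big(G_{|x_j|}(p(x_j,\cdot))+G_{|x_j|}(p(\cdot,x_j))\Big).\tag{2.3}$$

If $G$ is replaced by $C$, every point of the Cartesian $R\times R$ grid receives the weight $R^{-2}$, except that for even $R$ the point $(\frac12,\frac12)$ is counted twice. Hence (2.3) turns into

$$\|p\|^2\quad(R\text{ odd}),\qquad \|p\|^2+R^{-2}|p(\tfrac12,\tfrac12)|^2\quad(R\text{ even}).\tag{2.4}$$

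We also have

$$\frac1R\sum_j\big(\|p(x_j,\cdot)\|^2+\|p(\cdot,x_j)\|^2\big)=2\|p\|^2.\tag{2.5}$$

A lower bound for $Q$ therefore follows from any inequality $C_x\le KG_x+\eta I$ with $\eta<1/2$.

**LEMMA 2.1.** *If $N=R\le L$, then $\|G_x-C_x\|\le0.63$ and $C_x\le80\,G_x+0.45\,I$.*

*Proof.* Let $h=2x/L$ and $\theta=hR$. We may assume $0<\theta<1$. With $z=\pi k/(2R)$, formulas (2.1) and (2.2) show that the $k$th diagonal of $G_x-C_x$ is

$$\frac{\sin2\pi kx}{2R}\,\tan z\cdot\mu(z)+\frac{\sin2\pi kx}{2R}\big(\psi(z)-\theta\psi(\theta z)\big),\qquad \mu(z)=1-\theta+\theta\,\frac{\sin((1-\theta)z)}{\sin z\,\cos\theta z}.$$

By convexity, $\psi(u)\le4u/\pi^2$ on $[0,\pi/2]$. The second term is thus at most $|k|/(\pi R^2)$ in modulus, and its matrix has Frobenius norm at most $1/(\pi\sqrt6)<0.13$.

Without the factor $\mu(z)$, the first term gives the matrix $(C_x'-C_x)/2$, where $C_x'$ is the midpoint rule with step $1/R$. This matrix has norm at most $1/2$, because $0\le C_x,C_x'\le I$. The classical integrals

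$$\frac1{\cos\theta z}=\int_{\mathbb R}\frac{e^{\theta zt}\,dt}{2\cosh(\pi t/2)},\qquad \frac{\sin\beta z}{\sin z}=\int_{\mathbb R}\frac{e^{zt}\sin\pi\beta\;dt}{2(\cosh\pi t+\cos\pi\beta)}\quad(0<\beta<1)$$

show that $\mu(z)=\int e^{zt}d\nu(t)$ for $|z|\le\pi/2$, with a symmetric positive measure $\nu$. We can write $z=\zeta-\zeta'$, where $\zeta$ depends on the row, $\zeta'$ depends on the column, and $|\zeta|,|\zeta'|\le\pi/4$. Then $\mu(z)$ is the inner product of $e^{\zeta t}$ and $e^{-\zeta't}$ in $L^2(\nu)$. These vectors have squared norms at most $\mu(\pi/2)=1$, so entrywise multiplication by $\mu$ does not increase the spectral norm. This proves the first assertion and gives $\|G_xf\|^2\le1.63\,G_x(f)$.

Put $\delta=1/30$. The nodes of $G_x$ within distance $\delta/R$ of $x$ have total weight at least $\delta/(2R)$. At one of them, $|f|^2\le2R\,G_x(f)/\delta$. Since $|f'|\le\pi R^{3/2}\|f\|$ for centered frequencies, we get

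$$R^{-1}|f(x)|^2\le(4/\delta)G_x(f)+2\pi^2\delta^2\|f\|^2,$$

and likewise at $-x$. The discrete Fourier transform diagonalizes $C_x$. The eigenvalues are $0$ or $1$, apart from $1/2$ at the two endpoints. Consequently,

$$\begin{aligned}C_x(f)&\le\|C_xf\|^2+\frac{|f(x)|^2+|f(-x)|^2}{4R}\\&\le11\|G_xf\|^2+1.1\,(0.63)^2\|f\|^2+60\,G_x(f)+0.011\|f\|^2,\end{aligned}$$

which implies the second assertion. □

The next proof uses weak limits in the manner of Beurling.

**LEMMA 2.2.** *For each $\varepsilon>0$ there is a $K_\varepsilon$ such that $C_x\le K_\varepsilon G_x+0.45\,I$ whenever $R,L\ge(1+\varepsilon)N$.*

*Proof.* Otherwise there is a sequence of data $(N,R,L,x,f)$ with $\|f\|=1$, $G_x(f)\to0$, and $C_x(f)\ge0.45$. Since $C_x(f)\le2xN$, we have $2xN\ge0.45$. Center the frequencies, fix a sign, and put

$$F(t)=N^{-1/2}f(\pm(x-t/N)),\qquad d=2xN/L\le1/(1+\varepsilon).$$

Then $|F(t)|\le e^{\pi|\mathrm{Im}\,t|}$, and $G_x(f)$ is the trapezoidal sum of $|F|^2$ over $[0,2xN]$ with step $d$. Along a subsequence, $F\to F_\infty$ locally uniformly, $d\to d_\infty$, and either $L\to\infty$ or $L$ and $N$ are constant.

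In each of the following cases $F_\infty=0$.

- If $d_\infty=0$, then $F_\infty$ vanishes on $[0,0.45]$.
- If $d_\infty>0$ and $L\to\infty$, then $F_\infty(d_\infty t)$ has exponential type less than $\pi$ and vanishes at $t=0,1,2,\dots$. Such a function is zero by Carlson's theorem [4, Section 9.2].
- If $d_\infty>0$ and $L,N$ are constant, the coefficients of $F_\infty$ solve a homogeneous Vandermonde system of full column rank.

Taking derivatives at $0$, we obtain, along a subsequence and for both signs,

$$N^{-1/2}\sum_kf_k\,e(\pm kx)(k/N)^m\to0\qquad(m=0,1,2,\dots).\tag{2.6}$$

By (2.1),

$$G_x(f)-C_x(f)=\frac1N\sum_{k,l}f_k\overline{f_l}\,\sin(2\pi(k-l)x)\,\Gamma\Big(\frac{k-l}N\Big),\qquad\Gamma(v)=\frac NR\psi\Big(\frac{\pi Nv}R\Big)-d\,\psi(\pi dv).$$

The $m$th Taylor coefficient of $\Gamma$ is at most $C(1+\varepsilon)^{-m}$ in modulus. If $\Gamma(v)$ is replaced by $v^m$, the right-hand side is bounded by $1$ and tends to zero by (2.6). Hence $G_x(f)-C_x(f)\to0$, a contradiction. □

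**THEOREM 2.3.** *If $L\ge R\ge N$, then $\kappa_0\le60$. If $R\ge N$ and $L\ge(1+\varepsilon)N$, then $\kappa_0$ is bounded by a constant depending only on $\varepsilon>0$.*

*Proof.* In the first case we may enlarge $N$ to $R$. Lemma 2.1 and (2.3)–(2.5) give $\|p\|^2\le80\,Q(p)+0.9\|p\|^2$ and $Q(p)\le4.26\|p\|^2$. Thus $\kappa_0^2\le3408$.

In the second case we may assume $R>L$. The lower bound for $Q$ then follows in the same way from Lemma 2.2. For the upper bound, the elementary error estimate of the trapezoidal rule yields

$$G_x(f)\le\|f\|^2+\frac h2\int_0^1\big|(|f|^2)'\big|\le(1+\pi)\|f\|^2.\qquad\square$$

## 3. Limitations

Divide $\mathbb T^2$ into $N^2$ square cells of side $1/N$. Let $[p]^2$ be the sum, over the cells containing knots, of the maximum of $|p|^2$ over the knots in the cell.

**LEMMA 3.1.** *If $p\in\mathcal P_N\setminus\{0\}$, then $\kappa_*^2\ge N^2\|p\|^2/(7[p]^2)$.*

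*Proof.* Take any weights and put $B=\|U^*WU\|$. The Dirichlet kernel in $\mathcal P_N$ that peaks at the center of a cell has norm $N$ and modulus at least $(2N/\pi)^2$ on the cell. So each cell carries weight at most $7B/N^2$, and $\|\sqrt WUp\|^2\le7B[p]^2/N^2$. □

**THEOREM 3.2.** *If $R<N$, then $\kappa_*=\infty$. If $L<N$, then $\kappa_*\ge c\,e^{c(N-L)}$ for every $R$.*

*Proof.* If $R<N$, the polynomial $(e(Rx)-1)(e(Ry)-1)\in\mathcal P_N$ vanishes on $\mathcal X$.

Now let $\omega=N-L>0$. We may assume that $\omega$ is large. We may also assume $L\ge N/4$, since otherwise we can replace $L$ by a multiple in $[N/4,N/2]$, which enlarges the grid and at most halves $\omega$. Put

$$\nu=\lfloor N/2-\omega/4\rfloor,\qquad a=\frac L{4\nu},\qquad n=\lceil N/\omega\rceil,\qquad\Phi(x,y)=e\Big(\nu y\,\frac{a-x}x\Big).$$

Then $1/8\le a\le1/2-\omega/(5N)$. For a small absolute constant $r$, to be fixed below, the rectangle

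$$\mathcal R=\{|x-a|\le r/(2\pi n),\ |y|\le r/(2\pi)\}$$

lies in $\{|y|<x<1/2\}$. At each knot in $\mathcal R$ we have $y/x=2t/L-1$, so that $i^Le(\nu y)\Phi(x,y)=(-1)^t$ is real.

Regard $\Phi$ near $(a,0)$ as a function of $\xi=\sin2\pi n(x-a)$ and $\sigma=\sin2\pi y$. It is analytic for $|\xi|,|\sigma|\le2r$ and bounded there by $e^{C_0r^2\omega}$, with an absolute constant $C_0$. Let $P$ be its Taylor polynomial of degree $d=\lceil4C_0r^2\omega\rceil$ in each variable. By Cauchy's estimates,

$$|P-\Phi|\le4e^{-C_0r^2\omega}\ \text{ on }\mathcal R,\qquad|P|\le4(2r)^{-2d}e^{C_0r^2\omega}\ \text{ on }\mathbb T^2.$$

Let $D_l$ be the Dirichlet kernel of degree $l$, normalized by $D_l(0)=1$. For $l=\lceil1/\delta\rceil$, the window $D_l^{\lfloor m/l\rfloor}$ has degree at most $m$, is bounded by $1$, and is bounded by $4^{1-m\delta/2}$ at distance at least $\delta$ from $0$. Let $V_1$ be this window for $m=\lfloor N/8\rfloor$, $\delta=r/(2\pi n)$, and let $V_2$ be the one for $m=\lfloor\omega/8\rfloor$, $\delta=r/(2\pi)$. Set

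$$q=V_1(x-a)V_2(y)\,\mathrm{Im}\big(i^Le(\nu y)P\big),\qquad p=D_{\lfloor N/8\rfloor}(x-a)\,q.$$

Outside $\mathcal R$ the windows contribute a factor of at most $4e^{-cr\omega}$. Since $r^2\log(1/r)=o(r)$, we can fix $r$ so that, for large $\omega$, we have $d\le\omega/16$ and $|q|\le Ce^{-c\omega}$ at all knots. Both degrees of $p$ are then less than $N/2$, and $[p]^2\le CNe^{-2c\omega}$.

On the line $x=a$ we have $P=1$. As $\nu>\deg V_2$, it follows that

$$N\|p\|^2\ge\|p(a,\cdot)\|^2=\tfrac12\|V_2\|^2\ge1/\omega.$$

Lemma 3.1 completes the proof. □

Thus, if $R/N$ and $L/N$ converge to limits different from $1$, some choice of weights keeps the condition numbers bounded for large $N$ if and only if both limits exceed $1$.

## 4. The matrix $U^*WU$

For $L=N$ we use a cancellation between the horizontal and vertical sides of the squares. In this section $R\ge2N$, $L\ge N$, and the weights are the standard ones. Put $\tau(s)=\cot\pi s$ for even $R$ and $\tau(s)=1/\sin\pi s$ for odd $R$. Then

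$$\varphi(s):=\pi s\,\tau(s)=1-2s^2\sum_{n\ge1}\frac{(-1)^{nR}}{n^2-s^2}.\tag{4.1}$$

**LEMMA 4.1.** *Let $g(x)=\sum_{n\ge1}g_nx^{2n}$ have coefficients of one sign and radius of convergence greater than $1/2$. For each integer $m$ with $0<|m|<R$ there is a $\vartheta\in[0,1]$ such that*

$$\sum_jg(x_j)\sin(2\pi m|x_j|)=-(-1)^m\vartheta\,\tau\Big(\frac mR\Big)g\Big(\frac12\Big),\qquad(1-\vartheta)\Big|\tau\Big(\frac mR\Big)g\Big(\frac12\Big)\Big|\le\frac{|g'(1/2)|}{R\sin^2(\pi m/R)}.$$

*Proof.* Assume $m>0$ and $g_n\ge0$. Put $\theta=2\pi m/R$, $\tau=\tau(m/R)$, and $H(\delta)=g((1/2-\delta/R)_+)$. The sum equals $-2(-1)^m\Sigma$, where

$$\Sigma=\sum_{\delta>0,\ \delta\in\mathbb Z+R/2}H(\delta)\sin\theta\delta .$$

We show that $\Sigma$ lies between $0$ and $\tau H(0)/2$. If $\tau=0$, then $\Sigma=0$, so let $\tau\ne0$.

For odd $R$, the partial sums of $\sin\theta\delta$ are $(1-\cos n\theta)/(2\sin(\theta/2))\ge0$, and $H$ decreases. For even $R$, the convex sequence $H$ is a nonnegative combination of the sequences $(n-\delta)_+$, whose sums are $(n\sin\theta-\sin n\theta)/(4\sin^2(\theta/2))$. In both cases $\tau\Sigma\ge0$.

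With $t_l=\theta+2\pi l$, Poisson summation and two integrations by parts give

$$\Sigma=\frac{\tau H(0)}2-\Delta,\qquad\Delta=\sum_{l\in\mathbb Z}(-1)^{lR}\Psi(t_l),\qquad\Psi(t)=\frac1{t^2}\int_0^\infty H''(\delta)\sin t\delta\,d\delta.$$

Since $|\Psi(t)|\le|H'(0)|/t^2$, we have $|\Delta|\le|H'(0)|/(4\sin^2(\theta/2))$. This yields the asserted estimate.

It remains to prove $\tau\Delta\ge0$. By positive superposition it suffices to consider $H=(R/2-\delta)_+^2$ and $H=(a-\delta)_+^3$ with $a>0$. In the first case $\Delta=2\sum_l((-1)^{lR}-(-1)^m)t_l^{-3}$, and the claim follows from

$$\sum_l\frac1{t_l^3}=\frac{\cos(\theta/2)}{8\sin^3(\theta/2)},\qquad\sum_l\frac{(-1)^l}{t_l^3}=\frac{1+\cos^2(\theta/2)}{16\sin^3(\theta/2)}.$$

In the second case $\Psi(t)=6(at-\sin at)/t^4$. This function is odd and decreases on $(0,\infty)$, because $u(3+\cos u)\ge4\sin u$ for $u\ge0$. Hence

$$\Delta=\sum_{l\ge0}(-1)^{lR}\Big(\Psi(2\pi l+\theta)-(-1)^R\Psi(2\pi l+2\pi-\theta)\Big)$$

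has the sign of $\pi-\theta$ for even $R$ and is nonnegative for odd $R$. □

The matrix $U^*WU$ is two-level Toeplitz. Denote its entries by $t_k$, where $|k_1|,|k_2|<N$. Put $m_\pm=k_1\pm k_2$, $s_\pm=m_\pm/R$, $u=k/L$, and

$$\chi=\frac4{\pi^2}\sum_{n\ge1}\frac{n^2}{(n^2-s_+^2)(n^2-s_-^2)},\qquad\chi^*=\frac4{\pi^2}\sum_{n\ge1}\frac{(-1)^{nR}\,n^2}{(n^2-s_+^2)(n^2-s_-^2)},$$

$$A_\pm=\frac{\tau(s_\pm)}{2RL}\big(\psi(\pi u_1)\pm\psi(\pi u_2)\big)=\frac{\varphi(s_\pm)}{\pi^2L^2}\sum_{n\ge1}\frac{n^2\mp u_1u_2}{(n^2-u_1^2)(n^2-u_2^2)}.\tag{4.2}$$

From (4.1) we see that

$$\frac{\chi^*}{R^2}=-\frac{\varphi(s_+)-\varphi(s_-)}{2\pi^2k_1k_2}.\tag{4.3}$$

The same formula holds for $\chi$ with $\pi s\cot\pi s$ in place of $\varphi(s)$.

**LEMMA 4.2.** *There are numbers $\vartheta_\pm\in[0,1]$, depending on $k$, such that*

$$t_k=\delta_{k,0}+\frac{1-\chi}{R^2}+(-1)^{k_1+k_2}\Big(\frac{\chi^*}{R^2}+\vartheta_+A_++\vartheta_-A_-\Big).$$

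*Proof.* Let $g_\pm(x)=(2x/L)\big(\psi(2\pi u_1x)\pm\psi(2\pi u_2x)\big)$. By (2.1), (2.3), and the addition formulas,

$$t_k=\frac1{R^2}+\frac1{2R}\sum_\pm\sum_j\sin(2\pi m_\pm|x_j|)\Big(\frac1{\pi k_1}\pm\frac1{\pi k_2}-g_\pm(x_j)\Big).$$

By Lemma 4.1, the terms with $g_\pm$ give $(-1)^{k_1+k_2}\vartheta_\pm A_\pm$. Here we take $\vartheta_\pm=0$ if $m_\pm=0$.

To evaluate the other terms, including the limiting case $k_1k_2=0$, let $k$ be real. We have

$$\sum_j\sin(2\pi m|x_j|)=\cot(\pi m/R)-\tau(m/R)\cos\pi m.$$

By (4.3), the terms with $1/(\pi k_1)\pm1/(\pi k_2)$ therefore add up to

$$-\frac\chi{R^2}+\frac{\chi^*}{R^2}\cos\pi k_1\cos\pi k_2+\frac{\sin\pi k_1\,\sin\pi k_2}{\pi^2k_1k_2}\cdot\frac{\varphi(s_+)+\varphi(s_-)}2 .$$

At integer points the last term is $\delta_{k,0}$. □

For a function $a$ of $k$, let $T(a)$ be the $N^2\times N^2$ Toeplitz matrix with entries $a(k)$. Note that $|a|\le b$ implies $\|T(a)\|\le\|T(b)\|$. With $v=k/N$, define

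$$S=\sec\frac{\pi v_1}2\,\sec\frac{\pi v_2}2,\qquad\Omega=\Omega(v)=\frac1{(1-v_1^2)(1-v_2^2)}.$$

The coefficient of $t^{2m}$ in $\sec(\pi t/2)$ is $\frac4\pi(1-3^{-2m-1}+5^{-2m-1}-\cdots)$, which is at least $\pi^2/8$ for $m\ge1$. Thus

$$S-1\ge(\pi^2/8)(\Omega-1).\tag{4.4}$$

The first part of the next lemma is a variant of the de Bruijn–Wilf estimate for finite Hilbert matrices [6].

**LEMMA 4.3.** *We have*

$$\Big\|T\Big(\frac S{4N^2}\Big)\Big\|\le1-\frac c{\log^2N},\qquad\Big\|T\Big(\frac{\chi-2/3}{R^2}\Big)\Big\|\le0.068,\qquad|\chi^*|\le\chi\le\sqrt\Omega .$$

*Proof.* The first matrix is $Z\otimes Z$, where $Z=\big(\frac1{2N}\sec\frac{\pi(k-l)}{2N}\big)_{k,l=0}^{N-1}$. Identify a nonnegative unit vector $f$ with the step function equal to $\sqrt Nf_k$ on $[k/N,(k+1)/N)$. Jensen's inequality and the substitution $\tan(\pi t/2)=e^s$, $F(s)=f(t)(\pi\cosh s)^{-1/2}$ give

$$(Zf,f)\le\int_0^1\!\!\int_0^1\frac{f(t)f(t')\,dt\,dt'}{2\cos(\pi(t-t')/2)}=\iint\frac{F(s)F(s')\,ds\,ds'}{2\pi\cosh((s+s')/2)}\le\frac1{2\pi}\int\frac{|\widehat F(\xi)|^2}{\cosh\pi\xi}\,d\xi,$$

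where $\widehat F(\xi)=\int F(s)e^{-i\xi s}ds$. We have $\|F\|_2=1$ and $F(s)^2\le Ne^{-|s|}$, so $|\widehat F|\le\|F\|_1\le\sqrt{2\log N}+4$. At most half of the mass of $|\widehat F|^2$ can thus lie in $|\xi|\le c/\log N$. This proves the first estimate.

Let $z=(v_1^2+v_2^2)/2$. Then $s_+^2+s_-^2\le z$ and $(1-z)^{-2}\le\Omega$. The $n$th denominator in $\chi$ is at least $n^2(n^2-z)$, whence

$$0\le\chi-\frac23\le\frac{2\pi^2}{45}\,\frac z{1-z}\le\frac{2\pi^2}{45}\big(\sqrt\Omega-1\big).$$

This gives the last assertion. The squared Frobenius norm of $T(N^{-2}z/(1-z))$ is at most

$$\frac1{N^2}\sum_k\frac{(v_1^4+v_2^4)/2}{(1+|v_1|)(1+|v_2|)}\le\frac14\cdot\frac32,$$

where we used $t^4/(1+t)\le t^3/2$ and $1/(1+t)\le1-t/2$ on $[0,1]$. Finally, $\frac14\cdot\frac{2\pi^2}{45}\sqrt{3/8}<0.068$. □

## 5. The system with even $R$

For even $R$ the factor $\varphi(s_+)$ never exceeds $1$. It is negative near $k=(N,N)$, so the singularities of $A_+$ and $A_-$ there have opposite signs.

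**THEOREM 5.1.** *If $L\ge N$ and $R\ge2N$ is even, then, for the standard weights,*

$$0.15\,\|p\|^2\le\|\sqrt WUp\|^2\le2.26\,\|p\|^2\qquad(p\in\mathcal P_N).$$

*In particular, $\kappa_0<4$.*

*Proof.* Put $A=\vartheta_+A_++\vartheta_-A_-$. We claim that

$$\Big|N^2A-\frac7{45}\Big|\le\frac8{45}\,S.\tag{5.1}$$

By symmetry we may assume $k_1,k_2\ge0$. Since $\varphi\le1$ and $\Omega(v/n)-1\le n^{-2}(\Omega(v)-1)$, formulas (4.2) and (4.4) yield

$$N^2A\le\frac2{\pi^2}\sum_{n\ge1}\frac{\Omega(v/n)}{n^2}\le\frac13+\frac{\pi^2}{45}(\Omega-1)\le\frac7{45}+\frac8{45}S.$$

For the lower bound, note that $A_-\ge0$, and that $A_+\ge0$ unless $s_+>1/2$. Suppose $s_+>1/2$, and put $\alpha=\pi v_1/2$ and $\beta=\pi v_2/2$. Then $\pi/2<\pi s_+\le\alpha+\beta<\pi$. Iterating (2.2) gives $\psi(u)=\sum_{n\ge1}2^{-n}\tan(u/2^n)\le\frac23\tan(u/2)$ on $[0,\pi)$. Therefore

$$N^2|A_+|\le\frac16|\cot(\alpha+\beta)|(\tan\alpha+\tan\beta)=\frac{\tan\alpha\tan\beta-1}6\le\frac{S-1}6.$$

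In all cases $N^2A\ge(1-S)/6\ge7/45-8S/45$, which proves (5.1).

As $\chi^*=\chi$, Lemma 4.2 can now be written as

$$t_k=\delta_{k,0}+\frac1{3R^2}+(-1)^{k_1+k_2}\Big(\frac2{3R^2}+\frac7{45N^2}\Big)+r_k,\qquad|r_k|\le\frac{8S}{45N^2}+\frac{2(\chi-2/3)}{R^2}.$$

The two middle terms generate positive semidefinite matrices of rank one, whose norms add up to at most $1/12+1/6+7/45<0.41$. By Lemma 4.3, $\|T(r)\|\le32/45+0.136<0.85$. □

## 6. The pseudo-polar Fourier transform

Now let $L=N$. We use the coordinates $X=N(x-\frac12)$ and $Y=N(y-\frac12)$, which range over $[-N/2,N/2]$. For $R=2N+1$, the knots close to $X=Y=0$ approximately form the set

$$(\Lambda_{1/4}\times\Lambda_{1/4})\cup(\Lambda_{3/4}\times\Lambda_{3/4}),\qquad\Lambda_s=\{\pm(n+s):n=0,1,2,\dots\}.$$

These sequences are the borderline examples for Kadec's $1/4$ theorem; see [13, Chapter 3], and [12] for polynomials. We multiply a function that almost vanishes on $\Lambda_{1/4}$ by one that almost vanishes on $\Lambda_{3/4}$.

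Fix a smooth real function $\beta\not\equiv0$ with compact support in $(0.1,0.4)$ and put

$$g(\xi)=\xi^{-1/2}\beta\Big(-\frac{\log\xi}{\log N}\Big),\qquad F(X)=\frac1N\sum_{r\ge0}g(\xi_r)\,e\big((\tfrac12-\xi_r)X\big),\qquad\xi_r=\frac{r+1/2}N .$$

For large $N$, both $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$ are polynomials in $x$ with frequencies in $\{-\frac{N-1}2,\dots,\frac{N-1}2\}$. The integrals of their squares with respect to $X$ equal $\frac1{2N}\sum_r g(\xi_r)^2$, which has the order $\log N$. Moreover, $F(-X)=\overline{F(X)}$.

**LEMMA 6.1.** *Uniformly for $0<X\le N/2$,*

$$F(X)=\frac{\beta(\log X/\log N)}{\sqrt{2X}}\,e^{i\pi(X-1/4)}+O\Big(\frac1{\sqrt{1+X}\,\log N}\Big).$$

*Proof.* Let $\widetilde g(X)=\int_0^\infty g(\xi)e(-\xi X)\,d\xi$. By Poisson summation, $e^{-i\pi X}F(X)=\sum_l(-1)^l\widetilde g(X+lN)$. Since $\|g''\|_1=O(N^{0.6})$, the terms with $l\ne0$ contribute $O(N^{-1.4})$. For $X\le1$ it suffices to note that $\|g\|_1=O(N^{-0.05})$.

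For $X>1$ put $\theta=\log X/\log N$ and $d(s)=\beta(\theta-\log s/\log N)-\beta(\theta)$. Then

$$\sqrt X\,\widetilde g(X)=\beta(\theta)\,\frac{e^{-i\pi/4}}{\sqrt2}+\int_0^\infty s^{-1/2}d(s)\,e(-s)\,ds.$$

We have $d(s)=O(|\log s|/\log N)$ and $d'(s)=O(1/(s\log N))$. Estimating directly on $(0,1)$ and integrating by parts on $(1,\infty)$ shows that the last integral is $O(1/\log N)$. □

**THEOREM 6.2.** *Let $L=N$ and let $N$ be sufficiently large. If $R=2N+1$, or if $R$ is even and $|R-N-N^{0.8}|\le1$, then $\kappa_*\ge c\log N$.*

*Proof.* Let $F_1$ and $F_2$ come from fixed functions $\beta$ supported in $(0.1,0.2)$ and $(0.3,0.4)$, respectively. A knot with $|X|<|Y|$ lies on a vertical side of its square. Thus $|Y|=|X|+t(1-2|X|/N)$ with an integer $t$. For knots with $|X|\le N^{0.2}$ and $N^{0.3}\le|Y|\le N^{0.4}$ this implies

$$|Y|\in|X|+\mathbb Z+O(N^{-0.4}).\tag{6.1}$$

Let $R=2N+1$ and $p=\mathrm{Im}\,F_1(X)\,\mathrm{Re}\,F_2(Y)$. By Lemma 6.1, the main term of $p$ is supported in the range just mentioned and contains the factor

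$$\sin\pi(|X|-\tfrac14)\,\cos\pi(|Y|-\tfrac14).$$

At a knot in this range, $|X|=N(2n+1)/(2R)=\frac14+\frac n2+O(N^{-0.8})$ for some integer $n$. If $n$ is even, the sine is $O(N^{-0.8})$. If $n$ is odd, the cosine is $O(N^{-0.4})$ by (6.1). At all knots, therefore,

$$|p|^2\le\frac C{(1+|X|)(1+|Y|)\log^2N}.$$

Hence $[p]^2\le C$, while $N^2\|p\|^2\ge c\log^2N$. Lemma 3.1 gives the assertion.

In the second case let $X_0=R/(4(R-N))\sim N^{0.2}/4$ and

$$p=\frac{\sin\pi(X-X_0)}{N\sin(\pi(X-X_0)/N)}\;\mathrm{Re}\,F_2(Y).$$

Then $N^2\|p\|^2\ge c\log N$. The knots with $|X-X_0|>N^{0.1}$ contribute $O(N^{-0.1}\log N)$ to $[p]^2$. At any other knot with $N^{0.3}\le|Y|\le N^{0.4}$ there is an integer $n$ such that

$$X=n-n(R-N)/R=n-\tfrac14+O(N^{-0.1}).$$

By (6.1), the cosine in the main term of $\mathrm{Re}\,F_2(Y)$ is then $O(N^{-0.1})$. So $[p]^2\le C/\log N$, and Lemma 3.1 applies again. □

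**THEOREM 6.3.** *If $L=N$ and $R=2N+1$, then $\kappa_0\le C\log N$ for all sufficiently large $N$.*

*Proof.* Let $D=\operatorname{diag}((-1)^{k_1+k_2})$. By Lemma 4.2,

$$U^*WU=I+T(a)+DT(b)D,\qquad a=\frac{1-\chi}{R^2},\qquad b=\frac{\chi^*}{R^2}+\vartheta_+A_++\vartheta_-A_-.$$

Lemma 4.3 gives $\|T(a)\|\le1/12+0.068<1/6$.

We next estimate $T(b)$. Now $A_\pm\ge0$, and so

$$-\frac S{4N^2}\le b\le b_1:=\frac{\chi^*}{R^2}+A_++A_-.$$

In the formula for $b_1$, replace $R$ by $2N$ while retaining $\tau(s)=1/\sin\pi s$ and the alternating signs in $\chi^*$. This does not decrease $A_\pm$, because $\varphi$ increases with $|s|$. It changes $\chi^*/R^2$ by $O(N^{-3}\Omega)$, as termwise differentiation in $R$ shows. By (4.2) and (4.3), the result is

$$-\frac1{4N^2}\Big(\frac{\cot2\alpha+\cot2\beta}{\sin(\alpha+\beta)}+\frac{\cot2\alpha-\cot2\beta}{\sin(\alpha-\beta)}\Big)=\frac S{4N^2},\qquad\alpha=\frac{\pi v_1}2,\quad\beta=\frac{\pi v_2}2.$$

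Thus $|b|\le(1+C/N)S/(4N^2)$, and $\|T(b)\|\le1-c/\log^2N$ for large $N$.

Finally, we show that $T(a)$ and $DT(b)D$ act on almost orthogonal subspaces. Put $\eta=N^{-1/20}$. Delete between $\eta N$ and $\eta N+2$ indices at each end of $\{0,\dots,N-1\}$ so that an interval $J$ of even length remains. Tile $J^2$ by $2\times2$ blocks. Let $P$ be the orthogonal projection onto the vectors that are supported in $J^2$ and constant on each block.

The columns with indices in $J^2$ involve only entries with $|v_1|,|v_2|\le1-\eta$. On this set $N^2a$ and $N^2b_1$ are smooth functions of $v$ with gradients $O(\eta^{-4})$. We also have $|g_\pm'(1/2)|\le C\eta^{-3}|m_\pm|/N^2$ and $|\sin\pi s_\pm|\ge c\eta|m_\pm|/N$ there. Lemma 4.1, or (4.2) if $m_\pm=0$, gives

$$|b_1-b|\le\frac{C\eta^{-5}}{N^2}\Big(\frac1{1+|m_+|}+\frac1{1+|m_-|}\Big).$$

Restricted to these columns, each of $T(a)$ and $T(b)$ is therefore within $C\eta^{-5}N^{-1/2}$, in the Frobenius norm, of a matrix whose rows are constant on the blocks. Vectors in the range of $DP$ have sum zero over each block. So do the vectors supported in $J^2$ that are orthogonal to the range of $P$. The remaining $O(\eta N^2)$ columns of $T(a)$ have squared norms $O(N^{-2}\log^2N)$, since $|a|\le\sqrt\Omega/N^2$. Consequently,

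$$\|T(b)DP\|+\|T(a)(I-P)\|\le C\big(\eta^{-5}N^{-1/2}+\sqrt\eta\,\log N\big)=O(N^{-1/50}).$$

Up to an error of this order, $U^*WU-I$ equals

$$PT(a)P+(I-P)DT(b)D(I-P).$$

The norm of this matrix is at most $\max(\|T(a)\|,\|T(b)\|)$. For large $N$, the sp[e]ctrum of $U^*WU$ is hence contained in $[c/\log^2N,\,2]$. □

No diagonal weighting of the data therefore makes the transform of [2] uniformly well-conditioned. By Theorem 5.1, replacing $R=2N+1$ by $2N$ or $2N+2$ removes the growth.

## 7. Example

We return to the grid of [5], with $N=2M+1$ and $R=L=4M$. Here $|k|\le R/2$ in (2.1), so the $k$th diagonal of $G_x-C_x$ is at most $\psi(\pi|k|/R)/R\le4|k|/(\pi R^2)$ in modulus. With $q=N^2/R^2$, the Frobenius norm gives

$$\|G_x-C_x\|\le\frac{4q}{\pi\sqrt6}\le0.52\,q.$$

From (2.3)–(2.5) we obtain

$$(1-1.04\,q)\|p\|^2\le\|\sqrt WUp\|^2\le(1+2.04\,q)\|p\|^2 .$$

If $M\ge8$, then $q<0.283$, and hence

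$$\|\Delta p\|\le\tfrac32\,\|\Delta b\|$$

for every nonzero polynomial and every perturbation of it. The estimate (10.2) of [5], which is stated for Voronoi weights, yields a finite constant at probability $0.9$ only if $M>1900$. With the standard weights, this grid needs no probabilistic assumption. Theorem 2.3 shows in addition that the condition numbers remain bounded for $R=L=2M+2$, that is, with about a quarter of the knots.
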